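\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the optimal stopping rule\\ for the bridges of D'Auria and Ferriero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\gamma$ be an absolutely continuous, non-increasing curve on $[0,1]$ which reaches its final value only at time $1$. D'Auria and Ferriero constructed a family of diffusions pinned at $\gamma(1)$ whose expected stopped value, for a suitable level of noise, is maximized by stopping as soon as the process is at or above $\gamma$.

We give a short, self-contained proof of their theorem, including the formula for the value, for the whole family and every starting point. It applies the classical It\^o formula to a dilation of one smooth convex function. The dilation factor is chosen from the starting point, so that one computation serves on both sides of the barrier. No time change, free-boundary problem or It\^o formula for piecewise smooth functions is needed.
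\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the solution of an optimal stopping problem for a price whose final value is known in advance. The basic example is the Brownian bridge
$$dX_s=-\frac{X_s}{1-s}\,ds+dB_s,\qquad s\in[t,1),\qquad X_t=x,$$
for which $\E[X_\tau]$ is largest when one stops as soon as $X_s\geq\beta_*\sqrt{1-s}$, with $\beta_*\approx0.84$. D'Auria and Ferriero \cite[Theorem 4.1]{DF} showed that a prescribed decreasing curve can take the place of the square root, if the drift and the noise are adapted to it. The assumptions are given in Section \ref{sec:form}, and their result is Theorem \ref{thm:main} below.

Two methods are in use for problems of this kind. The first goes through a free-boundary problem. The Brownian bridge, first treated by Shepp \cite{S}, was solved in this way for every starting point by Ekstr\"om and Wanntorp \cite{EW}. G\"orgens \cite{G} allowed a positive constant factor in the drift, Hobson and Liu \cite{HL} considered Bessel bridges, and \cite{DF} follows the same plan. One solves a differential equation below the barrier, glues the solution to the payoff, and verifies that the result dominates the payoff and defines a supermartingale. Since the second derivative of the glued function jumps at the barrier, the verification relies on an extension of It\^o's formula.

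The second method, due to Beibel and Lerche \cite{BL97,BL00}, is the closest to ours. It bounds the payoff by a positive local martingale which touches it on the barrier. For the present problem this is the shortest argument known to us when the process starts below the barrier. For a start strictly above the barrier, however, that martingale gives a bound larger than the value, and a further argument is required. One may split the path at its return to the barrier and estimate the two pieces separately. Alternatively, as in Christensen and Irle \cite{CI}, one may fit a positive harmonic function to each starting point, which here calls for a second solution of the differential equation.

We remove this further argument. In the formula for the martingale, multiply the height of the barrier by a constant $k\geq1$. The resulting process still dominates the payoff, and convexity makes its drift non-positive. The least $k\geq1$ for which the starting point is not above the dilated barrier gives the exact value.

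We have not found this use of dilations in the literature, but the other ingredients are known. The case $k=1$ is the argument of Beibel and Lerche. The integral \eqref{eq:g} is classical for square-root barriers; see \cite{S} and Walker \cite{W}, where equation \eqref{eq:beta} appears up to a change of scale. The tangent-line bound is used, for another function, in \cite[Lemma 2.2]{HL}. The principle that lowering the volatility gives a convex harmonic function a non-positive drift is familiar from El Karoui, Jeanblanc-Picqu\'e and Shreve \cite{EJS} and Alvarez \cite{A}.

Section \ref{sec:form} sets up the problem, Section \ref{sec:f} constructs the convex function, and Section \ref{sec:sol} proves the theorem. Section \ref{sec:conc} comments on the proof and records two consequences. The appendix translates our formulas into the notation of \cite{DF}.

\section{The Formulation of the Problem}\label{sec:form}

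Let $\gamma:[0,1]\to\R$ be absolutely continuous and non-increasing, and suppose that
$$b(s):=\gamma(s)-\gamma(1)>0,\qquad s\in[0,1).$$
This spells out the regularity left implicit in \cite{DF}. Let $\{B_s\}$ be a standard Brownian motion with respect to a filtration satisfying the usual conditions. Given $\alpha\geq0$, $\beta>0$, $t\in[0,1)$ and $x\in\R$, let $\{X_s\}$ be the solution on $[t,1)$ of the linear equation
\begin{equation}\label{eq:X}
dX_s=(1+\alpha^2)(X_s-\gamma(1))\frac{b'(s)}{b(s)}\,ds+\sigma(s)\,dB_s,\qquad X_t=x,
\end{equation}
where $\sigma(s):=\sqrt{-2b'(s)b(s)}/\beta$, and put $X_1:=\gamma(1)$. The problem is to find
\begin{equation}\label{eq:V}
V(x,t):=\sup_\tau\E[X_\tau],
\end{equation}
where $\tau$ ranges over the stopping times with values in $[t,1]$, and to find a maximizer. Subtracting $\gamma(1)$ from $X$, $x$ and $\gamma$, we assume in all proofs that $\gamma(1)=0$, so that $\gamma=b$.

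Besides It\^o's formula we use one textbook fact, which follows from Fatou's lemma, supermartingale convergence and optional stopping (see \cite[Chapters II and IV]{RY}). A non-negative continuous local martingale $\{L_s\}$ on $[t,1)$, with $L_t$ constant, has almost surely a finite limit $L_1$, and for each stopping time $\tau$ with values in $[t,1]$,
\begin{equation}\label{eq:OS}
\E[L_\tau]\leq L_t,\qquad\mbox{with equality if $\{L_{s\wedge\tau}\}$ is bounded by a constant.}
\end{equation}

The next lemma serves only to show that the problem is well posed.

\begin{lemma}\label{lem:pin}
Almost surely $X_s\to\gamma(1)$ as $s\to1$, and $X_\tau$ is integrable for every stopping time $\tau$ with values in $[t,1]$.
\end{lemma}
\begin{proof}
By It\^o's formula, the non-negative process
$$Q_s:=X_s^2+\frac{b^2(s)}{\beta^2}+2(1+\alpha^2)\int_t^sX_r^2\,\frac{|b'(r)|}{b(r)}\,dr$$
satisfies $dQ_s=2X_s\sigma(s)\,dB_s$, so it has a finite limit at $1$. The integral is non-decreasing and at most $Q_s$, so it too has a finite limit, and hence so does $X_s^2$. This last limit must be $0$, because $\int_t^1|b'|/b=\infty$. Finally, $\E[X_\tau^2]\leq Q_t$ by \eqref{eq:OS}.
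\end{proof}

\section{The Convex Function}\label{sec:f}

For $z\in\R$, let $g(z):=e^z$ if $\alpha=0$, and
\begin{equation}\label{eq:g}
g(z):=\int_0^\infty r^{1/\alpha^2-1}\,e^{\alpha zr-r^2/2}\,dr\qquad\mbox{if }\alpha>0.
\end{equation}
Differentiation under the integral sign shows that $g$ is smooth, and that $g$ and all its derivatives are positive.

\begin{lemma}\label{lem:f}
For each $\alpha\geq0$ the equation
\begin{equation}\label{eq:beta}
\beta g'(\beta)=g(\beta)
\end{equation}
has exactly one positive root $\beta=\beta(\alpha)$. For this root, $f(y):=g(\beta y)/g(\beta)$ is positive, increasing and convex, $f(1)=1$, and for all $y\in\R$
\begin{equation}\label{eq:f}
f(y)\geq y,\qquad f(y)+\alpha^2yf'(y)=\frac{f''(y)}{\beta^2}.
\end{equation}
\end{lemma}
\begin{proof}
The function $zg'(z)-g(z)$ is negative at $0$ and has derivative $zg''(z)\geq zg''(0)>0$ for $z>0$, so it has exactly one positive zero. For this zero $f(1)=f'(1)=1$, and $f(y)\geq y$ says that the convex function $f$ lies above its tangent at $1$. The differential equation is equivalent to $g+\alpha^2zg'=g''$. This is clear for $\alpha=0$, while for $\alpha>0$
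\[
g(z)+\alpha^2zg'(z)-g''(z)=\alpha^2\int_0^\infty\frac{\partial}{\partial r}\Big[r^{1/\alpha^2}e^{\alpha zr-r^2/2}\Big]\,dr=0.\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha=0$ we get $\beta(0)=1$ and $f(y)=e^{y-1}$. For $\alpha=1$ we get $g=\Phi/\phi$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Then \eqref{eq:beta} is Shepp's equation $(1-\beta^2)\Phi(\beta)=\beta\phi(\beta)$, and $\beta(1)=\beta_*$.
\end{remark}

\section{The Solution}\label{sec:sol}

\begin{theorem}[D'Auria and Ferriero]\label{thm:main}
Let $\gamma$ be as in Section \ref{sec:form}, let $\alpha\geq0$, and take $\beta=\beta(\alpha)$ in \eqref{eq:X}. Then, for all $t\in[0,1)$ and $x\in\R$,
\begin{equation}\label{eq:value}
V(x,t)=\begin{cases}
\displaystyle\gamma(1)+b(t)\,f\Big(\frac{x-\gamma(1)}{b(t)}\Big),&x<\gamma(t),\\[1ex]
x,&x\geq\gamma(t),
\end{cases}
\end{equation}
and the supremum in \eqref{eq:V} is attained at $\tau^*:=\inf\{s\in[t,1]:X_s\geq\gamma(s)\}$.
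\end{theorem}

\begin{proof}
Recall that we may take $\gamma=b$. For $s\in[t,1)$ set
$$k:=\max\Big\{1,\frac{x}{b(t)}\Big\},\qquad Y_s:=\frac{X_s}{k\,b(s)},\qquad N_s:=k\,b(s)f(Y_s).$$
Since $f(1)=1$, the right-hand side of \eqref{eq:value} equals $N_t$ in both cases. By \eqref{eq:X},
$$dY_s=\alpha^2Y_s\frac{b'(s)}{b(s)}\,ds+\frac{\sigma(s)}{k\,b(s)}\,dB_s,$$
so It\^o's formula and \eqref{eq:f} give
\begin{align}
dN_s&=k\,b'(s)\Big[f(Y_s)+\alpha^2Y_sf'(Y_s)-\frac{f''(Y_s)}{k^2\beta^2}\Big]ds+f'(Y_s)\sigma(s)\,dB_s\notag\\
&=\Big(k-\frac1k\Big)\frac{b'(s)f''(Y_s)}{\beta^2}\,ds+f'(Y_s)\sigma(s)\,dB_s.\label{eq:key}
\end{align}
The drift is non-positive, as $k\geq1$, $b'\leq0$ and $f''\geq0$. Together with $f(y)\geq\max\{y,0\}$, this yields
$$\max\{X_s,0\}\leq N_s\leq L_s:=N_t+\int_t^sf'(Y_r)\sigma(r)\,dB_r,\qquad s\in[t,1).$$
Thus $\{L_s\}$ is a non-negative local martingale, and also $X_1=0\leq L_1$. By \eqref{eq:OS}, every stopping time satisfies $\E[X_\tau]\leq\E[L_\tau]\leq N_t$.

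It remains to see that $\tau^*$ attains this bound. If $x\geq b(t)$, then $\tau^*=t$ and $X_t=N_t$. If $x<b(t)$, then $k=1$, the drift in \eqref{eq:key} vanishes, and $L_s=b(s)f(Y_s)$. For $s\leq\tau^*$, $s<1$, we have $Y_s\leq1$, and so
$$0\leq L_s\leq b(s)\leq b(t).$$
On $\{\tau^*=1\}$ this forces $L_1=0=X_1$. On $\{\tau^*<1\}$ we have $Y_{\tau^*}=1$, so $L_{\tau^*}=b(\tau^*)=X_{\tau^*}$. The equality case of \eqref{eq:OS} now gives $\E[X_{\tau^*}]=\E[L_{\tau^*}]=N_t$.
\end{proof}

\begin{remark}
For $\alpha>0$, the function $f$ and the constant $\beta(\alpha)$ are written in \cite{DF} by means of Kummer functions. Lemma \ref{lem:kummer} shows that they agree with ours. We have also corrected two misprints in the arXiv statement of \cite[Theorem 4.1]{DF}, where $\gamma(1)$ is added to the second line of \eqref{eq:value} as well, and $\gamma(t)$ stands for $\gamma(s)$ in the definition of $\tau^*$.
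\end{remark}

\section{Conclusion}\label{sec:conc}

The sign in \eqref{eq:key} has a simple explanation. Replacing $b$ by $kb$ in \eqref{eq:X} leaves the drift unchanged and multiplies the noise by $k$. So $\{N_s\}$ would be a local martingale if the price had $k$ times its actual noise, and by convexity it is a supermartingale for the actual price. Because $f$ is used on the whole real line, nothing is glued at the barrier, and the drift is never examined region by region. The general solution of the differential equation and its asymptotics are not needed either, and the separate arguments of \cite[Lemmas 4.2 and A.1]{DF} reduce to the first two sentences of the proof of Lemma \ref{lem:f}.

The same scaling shows that the choice $\beta=\beta(\alpha)$ is only a normalization. Equation \eqref{eq:X} does not change when $b$ and $\beta$ are multiplied by the same positive constant. Hence, for arbitrary $\beta>0$, Theorem \ref{thm:main} gives the optimal barrier $\gamma(1)+b(s)\beta(\alpha)/\beta$.

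Finally, for $\gamma(s)=\beta(\alpha)\sqrt{1-s}$ and $\beta=\beta(\alpha)$, equation \eqref{eq:X} reads
$$dX_s=-\frac{1+\alpha^2}{2}\,\frac{X_s}{1-s}\,ds+dB_s.$$
We thus recover the rule for the Brownian bridge \cite{S,EW} at $\alpha=1$, and that of \cite{G} for drift factors at least $1/2$. The factors in $(0,1/2)$, also treated in \cite{G}, lie outside the class of \cite{DF} and are not considered here.

\appendix
\section{The Kummer form of the solution}

This appendix only compares notation and plays no part in the proof of optimality. Let $\alpha>0$ and $\xi:=1/(2\alpha^2)$. Write $(a)_n:=\Gamma(a+n)/\Gamma(a)$, and let $M(a,c,w):=\sum_{n\geq0}\frac{(a)_n}{(c)_n}\frac{w^n}{n!}$ be Kummer's function. The formulas of \cite{DF} use
$$h_1(w):=\frac{\sqrt\pi}{2^\xi}\left[\frac{M\big(\xi,\frac12,\frac{w^2}2\big)}{\Gamma(\xi+\frac12)}-\frac{\sqrt2\,w\,M\big(\xi+\frac12,\frac32,\frac{w^2}2\big)}{\Gamma(\xi)}\right].$$

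\begin{lemma}\label{lem:kummer}
For $\alpha>0$ we have $g(z)=\Gamma(2\xi)\,h_1(-\alpha z)$. Consequently \eqref{eq:beta} is the equation $-\alpha\beta\,h_1'(-\alpha\beta)=h_1(-\alpha\beta)$ which defines $\beta(\alpha)$ in \cite{DF}, and $f(y)=h_1(-\alpha\beta y)/h_1(-\alpha\beta)$.
\end{lemma}
\begin{proof}
Put $w=\alpha z$ and expand $e^{wr}$ in \eqref{eq:g}. The partial sums are dominated by $e^{|w|r}$, so we may integrate term by term:
$$g(z)=\sum_{j\geq0}\frac{w^j}{j!}\,2^{\xi+j/2-1}\,\Gamma\Big(\xi+\frac j2\Big).$$
Separating even and odd $j$, and using $(2n)!=4^nn!\,(\frac12)_n$ and $(2n+1)!=4^nn!\,(\frac32)_n$, we obtain
$$g(z)=2^{\xi-1}\Big[\Gamma(\xi)\,M\big(\xi,\tfrac12,\tfrac{w^2}2\big)+\sqrt2\,w\,\Gamma(\xi+\tfrac12)\,M\big(\xi+\tfrac12,\tfrac32,\tfrac{w^2}2\big)\Big].$$
This equals $\Gamma(2\xi)h_1(-w)$ by the duplication formula $\sqrt\pi\,\Gamma(2\xi)=2^{2\xi-1}\Gamma(\xi)\Gamma(\xi+\frac12)$.
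\end{proof}

\end{document}
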